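# A Characterization of When Expected and Distributional Reinforcement Learning Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyle, Castro and Bellemare (2019) proved that a linear model of the return CDF, trained with the Cramér loss, has exactly the same means as expected temporal-difference learning. They also gave one non-linear model for which this fails. We strengthen these results to a necessary and sufficient condition, valid for all non-degenerate real-analytic categorical networks and all analytic proper losses with positive curvature. A distribution learner reproduces an expectation learner if and only if its parameter space splits into two orthogonal subspaces. One subspace controls the means and their effective step sizes, and the other controls the shapes of the distributions. Without this splitting, for almost every initialization, no expectation learner of any architecture matches even two updates. The Cramér loss therefore admits deep expectation-equivalent networks, all of which we describe. The cross-entropy loss of C51 admits none that can learn anything beyond the mean. For identifiable networks with the Cramér loss, we also show that the same condition governs the limit of vanishing step sizes.

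## Introduction

Distributional reinforcement learning predicts the law of the return, whereas expected reinforcement learning predicts only its mean. The success of the distributional algorithm C51 (Bellemare, Dabney, and Munos 2017) raised the question of how the two approaches can differ when actions are chosen from means alone. Lyle, Castro, and Bellemare (2019) studied it by giving both learners the same transitions. Their main positive result (Proposition 8) says that the means agree at every step if the cumulative distribution function (CDF) is linear in fixed features and is trained with the Cramér loss. Their Proposition 9 exhibits a two-parameter sigmoid model for which the means separate. These results leave three questions open.

1. **The architecture:** which non-linear models preserve the equivalence?
2. **The loss:** can it hold for other losses, in particular the cross-entropy used by C51?
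3. **The comparison:** when a distribution learner differs from its natural expected analogue, could it still coincide with another expectation learner?

Subsequent work has refined the known cases. Bellemare et al. (2019) proved convergence for linear models of signed distributions. Peng et al. (2025) gave a linear algorithm that preserves both mass and means, obtained sharp finite-sample rates for it, and left the softmax model for future work. Kastner et al. (2025) proved convergence of a preconditioned cross-entropy update and compared its asymptotic variance with that of classical learning. Sun et al. (2021) decomposed the categorical loss into a mean-fitting term and a regularizer. Rowland et al. (2019) studied which statistics are closed under the Bellman operator, a question that does not involve gradient updates. To our knowledge, no characterization of expectation-equivalent gradient learners has been given.

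We answer the three questions with one theorem. The sufficiency half is short, and its underlying idea of shielding the mean from the other outputs appears in heteroscedastic regression (Stirn et al. 2023). The main work is necessity. We show that agreement over two small steps, on any set of initializations of positive measure, forces a single linear splitting of the whole parameter space.

## Background

Let $\mathcal S$ be the set of state-action pairs. Fix atoms $z_1<\dots<z_K$, with $K\ge3$ and gaps $c_i=z_{i+1}-z_i$. A *transition* is a tuple $(s,r,\gamma,s')$ with $\gamma\in[0,1)$ and $r+\gamma[z_1,z_K]\subseteq[z_1,z_K]$. This inclusion follows from the usual assumption that the support brackets the attainable returns. A transition is *terminal* if $\gamma=0$, as at the end of an episode. We then write it as $(s,r)$, with $r\in[z_1,z_K]$.

Let $\mathcal M\subset\mathbb R^K$ be the affine space of signed distributions of mass one on the atoms, and let $\mathcal P_+\subset\mathcal M$ contain those with strictly positive entries. We write $\mu(P)=\langle z,P\rangle$ for the mean and $F_i=\sum_{k\le i}P_k$ for the CDF. Let $T$ be the space of vectors of mass zero, let $T_0=\{e\in T:\mu(e)=0\}$, and let $\bar z$ be the orthogonal projection of $z$ onto $T$. Define

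$$
d_i=\frac{\delta_{z_{i+1}}-\delta_{z_i}}{c_i},\qquad \nu_i(r)=\delta_{z_i}+(r-z_i)d_i\qquad(1\le i<K,\ r\in\mathbb R).
$$

The signed distribution $\nu_i(r)$ has mean $r$, and the vectors $d_{i+1}-d_i$ form a basis of $T_0$. The Cramér projection $\Pi_C$ (Rowland et al. 2018) sends $\delta_r$ to $\nu_i(r)$ for $r\in[z_i,z_{i+1}]$ and extends linearly. It therefore preserves mass and mean.

We use the Bregman form of proper scoring rules (Gneiting and Raftery 2007). Throughout, "analytic" means real-analytic.

**Definition 1 (Loss).** Let $\mathcal D$ be an open convex subset of $\mathcal M$ containing $\mathcal P_+$. Let $\Phi:\mathcal D\to\mathbb R$ be analytic, with gradient $\eta(P)\in T$ and positive definite Hessian $H(P):T\to T$. The loss of a prediction $P\in\mathcal D$ against a target $\nu\in\mathcal M$ is
$$L(P,\nu)=-\Phi(P)-\langle\eta(P),\nu-P\rangle .$$

**Definition 2 (Shape and Dispersion).** The *shape* $g(P)\in\mathbb R^{K-2}$ and the *dispersion* $\sigma(P)>0$ are
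$$
g_i(P)=\langle\eta(P),d_{i+1}-d_i\rangle,\qquad
\sigma(P)=\langle\bar z,H(P)^{-1}\bar z\rangle=\max_{0\ne e\in T}\frac{\mu(e)^2}{\langle e,H(P)e\rangle}.
$$

A distribution is determined by its mean and shape (Lemma 1). This is the mixed parametrization familiar from exponential families (Barndorff-Nielsen 1978). In the two main examples, the maximum is computed by the Cauchy–Schwarz inequality.

- **Cramér loss.** Take $\mathcal D=\mathcal M$ and $\Phi=\frac12\sum_{i<K}c_iF_i^2$. Then $L$ is half the squared Cramér distance, up to a term independent of $P$. The shape $g_i=-P_{i+1}$ records the interior masses, and $\sigma=z_K-z_1$.
- **Cross-entropy loss.** Take $\mathcal D=\mathcal P_+$ and $\Phi=\sum_iP_i\log P_i$, so that $L=-\sum_i\nu_i\log P_i$. Two distributions have the same shape exactly when the logarithm of their ratio is affine in $z_i$. The dispersion is the variance of $P$.

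**Definition 3 (Network).** A *network* is a family of analytic maps $P_s:\mathbb R^p\to\mathcal D$, $s\in\mathcal S$. We require it to be non-degenerate: each $P_s$ takes some value in $\mathcal P_+$, and each mean $m_s=\mu\circ P_s$ is non-constant.

This allows any width and depth, with tanh, sigmoid or GELU activations, attention, and softmax outputs. We write $\eta_s$, $g_{s,i}$ and $\sigma_s$ for the compositions of $\eta$, $g_i$ and $\sigma$ with $P_s$.

## Coupled Updates with an Arbitrary Expectation Learner

Following Lyle, Castro, and Bellemare (2019), we give two learners the same transitions $(s_t,r_t,\gamma_t,s_t')$ and step sizes $\alpha_t$. Let $\nu_t$ be the Cramér projection of the image of $P_{s_t'}(w_t)$ under $y\mapsto r_t+\gamma_ty$. The *distribution learner* takes the semi-gradient step on $L$:

$$
w_{t+1}=w_t+\alpha_t\,D\eta_{s_t}(w_t)^\top\big(\nu_t-P_{s_t}(w_t)\big).\tag{1}
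$$

We compare it with a large class of learners.

**Definition 4 (Expectation Learner).** An *expectation learner* has a state $\theta$ in an arbitrary set, value estimates $Q_s(\theta)$, and an update of the form
$$
\theta_{t+1}=\Psi(\theta_t,s_t,\alpha_t\Delta_t),\qquad \Delta_t=r_t+\gamma_tQ_{s_t'}(\theta_t)-Q_{s_t}(\theta_t).
$$
No regularity is required of $Q$ or $\Psi$.

The class contains semi-gradient SARSA with any architecture, any constant rescaling of the step size, and any preconditioner depending on $\theta$ and $s$. Some restriction on $\Psi$ is unavoidable, since an unrestricted learner could simulate (1) internally.

One member of the class is the *analogue* of (1). It uses the same network, but only through its mean:

$$
Q_s=m_s,\qquad\theta_0=w_0,\qquad\theta_{t+1}=\theta_t+\frac{\alpha_t\Delta_t}{\sigma_{s_t}(\theta_t)}\nabla m_{s_t}(\theta_t).\tag{2}
$$

When the dispersion is constant, (2) is ordinary semi-gradient SARSA with a rescaled step size.

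**Definition 5 (Matching).** The distribution learner is *matched at* $w$ if there are an expectation learner, a state $\theta_0$ and an $\varepsilon>0$ with the following property. Starting from $w_0=w$, for any two terminal transitions and any $\alpha_0,\alpha_1\in(0,\varepsilon)$,
$$m_s(w_t)=Q_s(\theta_t)\qquad(s\in\mathcal S,\ t=0,1,2).$$

The expectation learner in this definition may be designed separately for each $w$.

## Analysis of Behavioural Differences

We first state the general characterization, and then apply it to the two losses used in practice. All proofs follow the references.

### General losses

**Theorem 1.** *For any loss and network as in Definitions 1 and 3, the following are equivalent.*

*(a) The set of $w$ at which the distribution learner is matched is not Lebesgue-null.*

*(b) There is an orthogonal decomposition $\mathbb R^p=U\oplus V$ such that, writing $w=u+v$, every $m_s$ and $\sigma_s$ depends only on $u$, and every $g_{s,i}$ depends only on $v$.*

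*(c) For every $w_0$ and all sequences of transitions and step sizes, the updates (1) and (2) satisfy $m_s(w_t)=m_s(\theta_t)$ for all $s$ and $t$.*

*If $\sigma$ is constant, it suffices in (a) to match one update.*

We call a network *expectation-equivalent* when these conditions hold. Since (c) holds along every sequence of transitions, it also covers control with actions chosen from the means. The theorem assumes no rank condition, so it applies to overparametrized networks.

The theorem also determines which losses are compatible with learning a full distribution.

**Proposition 1.** *A loss admits an expectation-equivalent network for which some image $P_s(\mathbb R^p)$ has non-empty interior in $\mathcal M$ if and only if $\sigma(P)$ is a function of $\mu(P)$.*

Every quadratic $\Phi$ meets this condition, because its dispersion is constant.

Analyticity cannot be replaced by smoothness in Theorem 1. Take one state, three atoms, the Cramér loss and $w=(x,y)\in\mathbb R^2\times\mathbb R$. Let the mean be $|x|+y$ and the middle mass be $|x|-y$, smoothed in the region $|x|<1$. Small steps from a point with $|x|>1$ stay in a half-plane on which these two functions are linear with orthogonal gradients, so (a) holds. However, the gradients of the mean span $\mathbb R^3$, so (b) fails.

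ReLU networks on a finite set $\mathcal S$ can still be treated region by region. Freezing the activation pattern gives an analytic map on all of $\mathbb R^p$, and (a) involves only small steps. Thus (a) on an open activation region implies (b) for that map, provided it is non-degenerate.

### The Cramér loss

For the Cramér loss, condition (b) can be solved explicitly.

**Proposition 2.** *Under the Cramér loss, a network is expectation-equivalent if and only if there is an orthogonal decomposition $w=u+v$ in which its CDFs have the form*
$$
F_{s,i}(u+v)=\frac{z_K-q_s(u)}{z_K-z_1}+\psi_{s,i}(v)\quad(i<K),\qquad\sum_{i<K}c_i\psi_{s,i}=0 .
$$
*Its means then follow semi-gradient SARSA on $q$ with step sizes $\alpha_t/(z_K-z_1)$.*

Both $q$ and $\psi$ may be deep networks, so non-linearity and feature learning are compatible with exact equivalence. The usual architecture, in which all outputs share their features, behaves differently.

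**Proposition 3.** *Suppose that all gaps equal $c$ and the loss is the Cramér loss. Let $w=(W,\xi)$, and let the first $K-1$ values of the CDF be $F_s=F^\circ+W\phi_s(\xi)$. Here $F^\circ$ is fixed and each $\phi_s$ is analytic and not identically zero. This network is expectation-equivalent if and only if every $\phi_s$ is constant.*

The "if" direction recovers Propositions 6 and 8 of Lyle, Castro, and Bellemare (2019) and the mean preservation of Peng et al. (2025). The converse shows that training any part of a shared feature map destroys the equivalence.

### The cross-entropy loss

Under cross-entropy, giving the mean its own parameters is not enough. The effective step size of the mean is the inverse variance, which depends on the shape. No architecture can compensate for this.

**Proposition 4.** *Under the cross-entropy loss, a network is expectation-equivalent if and only if there are fixed $\rho_s\in\mathcal P_+$ and scalar functions $\beta_s$ such that*
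$$P_s(w)_i\ \propto\ \rho_{s,i}\exp\big(\beta_s(w)z_i\big).$$

In such a network, the prediction at each state is a fixed function of its mean. Suppose instead that a C51 network can represent two different distributions with the same mean at some state. Then, for almost every initialization, its updates (1) differ from those of every expectation learner within two steps.

### Vanishing step sizes

A difference between discrete updates might disappear as the step size tends to zero. To examine this, consider the flows obtained by repeating a terminal transition $(s,r)$:

$$
\dot w=X_{s,r}(w):=D\eta_s(w)^\top\big(\Pi_C\delta_r-P_s(w)\big),\qquad \dot\theta=\big(r-Q_s(\theta)\big)G_s(\theta).
$$

The second is an *expectation flow*. Its state lies in an open subset of a Euclidean space, each $Q_s$ is $C^2$, and each $G_s$ is a $C^1$ vector field. Semi-gradient SARSA has $G_s=\nabla Q_s$.

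We say that the distribution learner is *matched in the limit at* $w$ if some expectation flow, from some initial state, has the following property. For any two terminal transitions, followed in turn for sufficiently small times $\tau_1,\tau_2\ge0$, its values equal the means of the distributional flow started at $w$. We call a network *identifiable* if, at some parameter value, the gradients of the entries of all the $P_s$ span $\mathbb R^p$.

**Theorem 2.** *Suppose that $\sigma$ is constant and the network is identifiable. The distribution learner is matched in the limit on a non-null set if and only if the network is expectation-equivalent.*

The discrete updates are Euler schemes for these flows, so such networks obey a dichotomy. Either the means agree with SARSA exactly at every step size, or, for almost every initialization and every expectation flow, some schedule of transitions produces a gap with a non-zero limit as $\alpha\to0$.

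## Discussion and Future Work

We have determined exactly when a categorical semi-gradient learner has the mean dynamics of an expectation learner. Our findings are:

1. Equivalence holds precisely when means and dispersions use parameters orthogonal to those used by shapes.
2. With the Cramér loss, deep networks can meet this condition, but a linear head on shared trainable features cannot.
3. With cross-entropy, the condition rules out learning anything beyond the mean.
4. For identifiable networks with the Cramér loss, a failure of equivalence persists as the step size vanishes.

Our necessity results use terminal transitions, so they concern equivalence across environments. They do not exclude agreement in one particular environment, and they do not say which learner performs better. We have not treated quantile representations or adaptive optimizers. We also do not know whether identifiability can be removed from Theorem 2.

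## Proofs of main results

We repeatedly use the fact that an analytic function on a connected open set is identically zero if its zero set is not null. We refer to this as *analytic continuation*.

### Preliminaries

**Lemma 1.** *The map $\chi=(\mu,g)$ is an analytic diffeomorphism from $\mathcal D$ onto an open subset of $\mathbb R^{K-1}$.*

*Proof.* If $\chi(P)=\chi(P')$, then $P-P'\in T_0$ and $\eta(P)-\eta(P')\perp T_0$. Hence $\langle\eta(P)-\eta(P'),P-P'\rangle=0$, and strict convexity gives $P=P'$. Similarly, $D\chi(P)e=0$ gives $\langle H(P)e,e\rangle=0$, so $e=0$. The analytic inverse function theorem completes the proof. ∎

**Lemma 2.** *If $\xi\in\mathbb R^p$ is orthogonal to $\nabla g_{s,i}(w)$ for every $i$, then at $w$, for every $\nu\in\mathcal M$,*
$$
\big\langle\xi,D\eta_s^\top(\nu-P_s)\big\rangle=\frac{\mu(\nu)-m_s}{\sigma_s}\,\langle\xi,\nabla m_s\rangle .
$$

*Proof.* The vector $D\eta_s\xi\in T$ is orthogonal to $T_0$, so it equals $\lambda\bar z$ for some $\lambda$. The left side is therefore $\lambda(\mu(\nu)-m_s)$. Since $D\eta_s=H\,DP_s$, we also have $\langle\xi,\nabla m_s\rangle=\langle\bar z,DP_s\xi\rangle=\lambda\sigma_s$. ∎

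The next two lemmas are auxiliary facts, proved here for completeness. They use the classical focal-point argument of submanifold geometry, together with the fact that a gradient map of constant rank has affine level sets (Hartman and Nirenberg 1959). Related orthogonality conditions arise for conservation laws of gradient flows (Marcotte, Gribonval, and Peyré 2023) and of gradient steps (*Lost in discretization*).

**Lemma 3.** *Let $M$ be a symmetric matrix. If $a-tb$ lies in the range of $I+tM$ for every $t\in\mathbb R$, then $M(Ma+b)=0$. In particular, $Ma=0$ when $b=0$.*

*Proof.* Suppose that $M\xi=\lambda\xi$ with $\lambda\ne0$. Then $\xi$ is orthogonal to the range of $I-M/\lambda$, so
$$0=\langle\xi,a+b/\lambda\rangle=\langle\xi,Ma+b\rangle/\lambda.$$
Thus $Ma+b\in\ker M$. The last claim follows from $\ker M^2=\ker M$. ∎

**Lemma 4.** *Let $f$ and $h$ be analytic on $\mathbb R^p$, and suppose that*
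$$\langle\nabla f,\nabla h\rangle\equiv0,\qquad\nabla^2f\,\nabla h\equiv0.\tag{3}$$
*Then $\langle\nabla f(w),\nabla h(w')\rangle=0$ for all $w,w'$.*

*Proof.* Consider the non-empty open set on which $\nabla^2f$ has maximal rank. By the constant rank theorem, $\nabla f$ locally maps onto a submanifold whose tangent space at $\nabla f(w)$ is the range of $\nabla^2f(w)$. This range is therefore constant along each local level set of $\nabla f$. So is its orthogonal complement $\ker\nabla^2f$, which is the tangent space of the level set. The local level sets are thus open pieces of affine subspaces. By (3),
$$\nabla f\big(w+t\nabla h(w)\big)=\nabla f(w)$$
for such $w$ and small $t$. Analytic continuation extends this to all $w$ and $t$.

Differentiating in $w$ and transposing gives
$$\big(I+t\nabla^2h(w)\big)\,\nabla^2f\big(w+t\nabla h(w)\big)=\nabla^2f(w).$$
Lemma 3, applied to each column, gives $\nabla^2h\,\nabla^2f=0$, and hence $\nabla^2f\,\nabla^2h=0$. Differentiating the first identity in (3) and using the second gives $\nabla^2h\,\nabla f=0$.

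These two conclusions say that (3) still holds when $h$ is replaced by any first partial derivative of $h$. By induction it holds for partial derivatives of every order. For fixed $w$, the analytic function $w'\mapsto\langle\nabla f(w),\nabla h(w')\rangle$ therefore has zero Taylor series at $w$, and so it vanishes. ∎

### The key lemma

Fix $s$ and write $m=m_s$. Since $L$ is affine in the target, there are analytic functions $A_i$ and $B_i$ with
$$-L\big(P_s(w),\nu_i(r)\big)=A_i(w)+rB_i(w),\qquad B_i=\langle\eta_s,d_i\rangle .$$
Define the vector fields
$$b_i=\nabla B_i,\qquad Y_i=\nabla A_i+m\nabla B_i=D\eta_s^\top\big(\nu_i(m)-P_s\big).$$
Then
$$X_{s,r}=Y_i+(r-m)b_i\qquad\text{for }r\in[z_i,z_{i+1}].\tag{4}$$
Since $\nu_{i+1}(r)-\nu_i(r)=(r-z_{i+1})(d_{i+1}-d_i)$, we also have
$$b_{i+1}-b_i=\nabla g_{s,i},\qquad Y_{i+1}-Y_i=(m-z_{i+1})\nabla g_{s,i}.\tag{5}$$

The field $Y_i$ is the part of the update that remains at zero TD error. It is generally not a gradient field, so Lemma 3 does not directly yield (3). It only places certain vectors on a common sphere. We then use properness of the loss to show that these vectors vanish.

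**Lemma 5.** *Let $f$ be analytic on $\mathbb R^p$. Suppose that for each $w$ in a non-null set there are a function $q_w$ and an $\varepsilon_w>0$ such that*
$$f\big(w+\alpha X_{s,r}(w)\big)=q_w\big(\alpha(r-m(w))\big)$$
*for all $\alpha\in(0,\varepsilon_w)$ and $r\in[z_1,z_K]$. Then $\langle\nabla f(w),\nabla g_{s,i}(w')\rangle=0$ for all $w$, $w'$ and $i$.*

*Proof.* **Step 1: a global identity.** Take $w$ in the given set. As $\alpha$ ranges over $(0,\varepsilon_w)$ and $r$ over $(z_i,z_{i+1})$, the pair $(t,\beta)=(\alpha,\alpha(r-m))$ ranges over an open set. By (4), the analytic function $(t,\beta)\mapsto f(w+tY_i+\beta b_i)$ has zero $t$-derivative there. Analytic continuation, first in $(t,\beta)$ and then in $w$, gives
$$f\big(w+tY_i(w)+\beta b_i(w)\big)=f\big(w+\beta b_i(w)\big)\qquad\text{for all }w,t,\beta.\tag{6}$$

In particular $\langle\nabla f,Y_i\rangle=0$. As $m$ is non-constant, the factor $m-z_{i+1}$ in (5) is non-zero on a dense set. Hence
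$$\langle\nabla f,\nabla g_{s,i}\rangle\equiv0,\tag{7}$$
and $\kappa=\langle\nabla f,b_i\rangle$ does not depend on $i$.

**Step 2: a common sphere.** Fix $w$ and put $y(t)=\nabla f(w+tY_i(w))$. Differentiating (6) in $\beta$ at zero gives $\langle y(t),b_i\rangle=\kappa$. The Jacobian of $Y_i$ is $M_i+b_i\nabla m^\top$, where
$$M_i=\nabla^2A_i+m\nabla^2B_i$$
is symmetric. Differentiating (6) in $w$ at $\beta=0$ therefore gives
$$(I+tM_i)\,y(t)=\nabla f-t\kappa\nabla m\qquad(t\in\mathbb R).\tag{8}$$

Set $x_i=-\nabla^2f\,Y_i$. The derivative of (8) at $t=0$ shows that $x_i=M_i\nabla f+\kappa\nabla m$. By Lemma 3, $M_ix_i=0$. Thus $x_i$ is orthogonal to $M_i\nabla f$, and
$$|x_i|^2=\kappa\langle x_i,\nabla m\rangle\qquad(1\le i<K).\tag{9}$$
All the $x_i$ lie on one sphere through the origin.

**Step 3: a convex relation.** By non-degeneracy, there is a non-empty open set of $w$ for which $P=P_s(w)$ lies in $\mathcal P_+$ and $m=m(w)$ is not an atom. Take such a $w$, and let $j$ satisfy $z_j<m<z_{j+1}$.

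Put $\zeta_i=z_i-m$ and $S_i=\sum_{k\le i}P_k\zeta_k$. These partial sums decrease strictly from $S_0=0$ and then increase strictly to $S_K=0$. Hence $S_i<0$ for $0<i<K$. Define $a_i=S_ic_i/(\zeta_i\zeta_{i+1})$ for $1\le i<K$. Then
$$
a_i\nu_i(m)=S_i\left(\frac{\delta_{z_i}}{\zeta_i}-\frac{\delta_{z_{i+1}}}{\zeta_{i+1}}\right).
$$
After summing over $i$, the mass at $z_k$ is $(S_k-S_{k-1})/\zeta_k=P_k$. Thus $P=\sum_ia_i\nu_i(m)$, and $\sum_ia_i=1$.

The product $\zeta_i\zeta_{i+1}$ is negative only for $i=j$. So $a_j>0$, while $a_i<0$ for $i\ne j$. Solving for $\nu_j(m)$ gives
$$\nu_j(m)=\lambda_0P+\sum_{i\ne j}\lambda_i\nu_i(m),$$
where $i$ ranges over $\{1,\dots,K-1\}\setminus\{j\}$, and the weights are strictly positive and sum to one.

Subtracting $P$ and applying $-\nabla^2f\,D\eta_s^\top$ yields $x_j=\sum_{i\ne j}\lambda_ix_i$. Combining this with (9),
$$
\lambda_0|x_j|^2+\sum_{i\ne j}\lambda_i|x_i-x_j|^2
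=\sum_{i\ne j}\lambda_i|x_i|^2-|x_j|^2
=\kappa\Big\langle\sum_{i\ne j}\lambda_ix_i-x_j,\ \nabla m\Big\rangle=0 .
$$
Hence every $x_i$ is zero.

By (5), $\nabla^2f\,\nabla g_{s,i}=0$ on a non-empty open set, and therefore everywhere. Together with (7), this is the hypothesis of Lemma 4 for $h=g_{s,i}$. ∎

### Proof of Theorem 1

We first record a consequence of Lemma 2. Suppose that the means depend only on $u$ and the shapes only on $v$. Then $\nabla m_s\in U$, and Lemma 2 applies to every $\xi\in U$. The target $\nu_t$ has mean $r_t+\gamma_tm_{s_t'}(w_t)$, so the $U$-component of (1) is
$$
u_{t+1}=u_t+\frac{\alpha_t\big(r_t+\gamma_tm_{s_t'}(u_t)-m_{s_t}(u_t)\big)}{\sigma_{s_t}(w_t)}\,\nabla m_{s_t}(u_t).\tag{10}
$$

**(b) implies (c).** Under (b) we have $\sigma_s(w_t)=\sigma_s(u_t)$. The $U$-components of $w_t$ and $\theta_t$ therefore satisfy the same recursion from the same initial point. They are equal for all $t$, and so are the means.

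**(c) implies (a).** The analogue (2) is an expectation learner.

**(a) implies (b).** Let $V$ be the span of the vectors $\nabla g_{s,i}(w)$ over all $s$, $i$ and $w$, and let $U=V^\perp$. By construction, the shapes depend only on $v$.

Suppose that the learner is matched at $w$. After a terminal transition $(s,r)$ with a small step size $\alpha$,
$$w_1=w+\alpha X_{s,r}(w),\qquad\theta_1=\Psi\big(\theta_0,s,\alpha(r-m_s(w))\big).$$
For each $y\in\mathcal S$, the value $m_y(w_1)=Q_y(\theta_1)$ thus depends on $(\alpha,r)$ only through $\alpha(r-m_s(w))$. Lemma 5 with $f=m_y$, applied for every $s$, shows that $\nabla m_y\perp V$ everywhere. So the means depend only on $u$. If $\sigma$ is constant, this proves (b) from one update.

In general, define the analytic function $k_y=|\nabla m_y|^2/\sigma_y$. Follow the first update by a terminal transition $(y,r')$, with $r'$ chosen as a function of $\theta_1$ so that $\Delta'=r'-Q_y(\theta_1)\ne0$. Equation (10) now applies, and matching at $t=2$ gives
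$$
k_y(w_1)=\lim_{\alpha'\downarrow0}\frac{Q_y\big(\Psi(\theta_1,y,\alpha'\Delta')\big)-Q_y(\theta_1)}{\alpha'\Delta'} .
$$
The right side is determined by $\theta_1$. Hence Lemma 5 also applies to $f=k_y$, and $k_y$ depends only on $u$. It follows that $\sigma_y=|\nabla m_y|^2/k_y$ depends only on $u$ on the dense set where $\nabla m_y\ne0$. By continuity the same holds everywhere. ∎

### Proofs of Propositions 1–4

Write $g_s=g\circ P_s$. Under (b) we have $\sigma_s(u+v)=\sigma(P_s(u))$ and $g_s(u)=g_s(0)$. Lemma 1 then gives
$$
\sigma_s=\Sigma_s\circ m_s,\qquad\text{where }\ \Sigma_s(x)=\sigma\big(\chi^{-1}(x,g_s(0))\big).\tag{11}
$$
The function $\Sigma_s$ is analytic on an open set containing $m_s(\mathbb R^p)$.

**Proof of Proposition 1.** Suppose that the image of $P_s$ contains a non-empty open set. By (11), the derivatives of $\sigma$ along $T_0$ vanish on that set. By analytic continuation they vanish on $\mathcal D$. The level sets of $\mu$ in $\mathcal D$ are convex, so $\sigma$ is a function of $\mu$.

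Conversely, suppose that $\sigma$ is a function of $\mu$. Choose a bounded open box $J\times B\subset\chi(\mathcal P_+)$. Using rescaled tanh functions, choose analytic surjections $q:\mathbb R\to J$ and $\psi:\mathbb R^{K-2}\to B$. The network $P_s(u,v)=\chi^{-1}(q(u),\psi(v))$ has open image and satisfies (b). ∎

**Proof of Proposition 2.** For the Cramér loss,
$$m_s=z_K-\sum_{i<K}c_iF_{s,i},\qquad g_{s,i}=F_{s,i}-F_{s,i+1},\qquad\sigma_s=z_K-z_1 .$$
A network of the stated form has $m_s=q_s(u)$ and shapes depending only on $v$, so it satisfies (b).

Conversely, assume (b). Put $q_s=m_s$ and $\psi_{s,i}=F_{s,i}-(z_K-m_s)/(z_K-z_1)$. Then $\sum_ic_i\psi_{s,i}=0$ and $\psi_{s,i}-\psi_{s,i+1}=g_{s,i}$. These equations determine $\psi_s$ from $g_s$, so $\psi_s$ depends only on $v$. The statement about SARSA is (10). ∎

**Proof of Proposition 3.** The network is non-degenerate, because $W\phi_s(\xi)$ takes every value as $W$ varies whenever $\phi_s(\xi)\ne0$.

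Suppose that the features are constant. The means depend only on $W^\top\mathbf 1$, and the shapes depend only on differences between rows of $W$. Condition (b) holds with $U=\{(\mathbf 1y^\top,0)\}$, where $y$ ranges over the feature space.

Conversely, assume (b). Let $a=(1,-1,0,\dots,0)^\top\in\mathbb R^{K-1}$, so that $g_{s,1}=a^\top F_s$. Since $a\perp\mathbf 1$, the gradients with respect to $W$ contribute nothing to the inner product below, and
$$
0=\langle\nabla m_s,\nabla g_{s,1}\rangle=-c\,\big\langle D\phi_s^\top W^\top\mathbf 1,\ D\phi_s^\top W^\top a\big\rangle .
$$
The vectors $\mathbf 1$ and $a$ are linearly independent. For any $y$ we can therefore choose $W$ with $W^\top\mathbf 1=W^\top a=y$. This gives $D\phi_s^\top y=0$ for all $y$, so $\phi_s$ is constant. ∎

**Proof of Proposition 4.** The stated form says exactly that every $g_s$ is constant. In that case (b) holds with $V=\{0\}$.

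For the converse we adapt the argument that a variance function determines its natural exponential family (Morris 1982). Assume (b) and fix $s$. Since $m_s$ is non-constant, there is a $u_0\in U$ such that $m_s(u_0)$ is interior to the interval $m_s(U)$. Fix $v\in V$, and set
$$P=P_s(u_0+v),\qquad\Lambda(\tau)=\log\sum_iP_ie^{\tau z_i},\qquad P^\tau_i=P_ie^{\tau z_i-\Lambda(\tau)}.$$
The distribution $P^\tau$ has shape $g_s(v)$, mean $\Lambda'(\tau)$ and variance $\Lambda''(\tau)$.

For small $\tau$ there is a $u\in U$ with $m_s(u)=\Lambda'(\tau)$. By Lemma 1, $P^\tau=P_s(u+v)$. Since the dispersion is the variance, (11) gives
$$\Lambda''=\Sigma_s(\Lambda'),\qquad\Lambda(0)=0,\qquad\Lambda'(0)=m_s(u_0)$$
near zero. This initial value problem does not involve $v$, and its solution is locally unique.

The functions $e^{\tau z_i}$ are linearly independent on every interval, so $\Lambda$ near zero determines $P$. Thus $P$ does not depend on $v$, and neither does $g_s(v)=g(P)$. ∎

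### Proof of Theorem 2

If (b) holds, Lemma 2 gives $\dot u=(r-m_s(u))\nabla m_s(u)/\sigma$. This is an expectation flow with the required values.

For the converse, suppose that the learner is matched in the limit on a non-null set $E$. Let $h$ denote any one of the shape coordinates $g_{s,i}$.

We use the following observation twice. Let $f$ be analytic, and suppose that for every $w\in E$ and every $s$,
$$\langle\nabla f(w),X_{s,r}(w)\rangle=C\,(r-m_s(w))\qquad(r\in[z_1,z_K]),\tag{12}$$
with $C$ independent of $r$. By (4), $\langle\nabla f,b_i\rangle=C$ for every $i$. By (5) and analytic continuation, $\langle\nabla f,\nabla h\rangle\equiv0$.

**First order.** Differentiating $m_y(w(\tau_1))=Q_y(\theta(\tau_1))$ at zero gives (12) for $f=m_y$. Hence
$$\langle\nabla m_y,\nabla h\rangle\equiv0\qquad(y\in\mathcal S).\tag{13}$$

**Second order.** Put $k_{xy}=\langle\nabla m_x,\nabla m_y\rangle/\sigma$. By (13) and Lemma 2,
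$$\langle\nabla m_y,X_{x,r'}\rangle=(r'-m_x)k_{xy}.$$
For $w\in E$, take the second transition to be $(x,r')$ with $r'\ne m_x(w)$. Differentiating the matching identity in $\tau_2$ at zero gives
$$k_{xy}(w(\tau_1))=\langle\nabla Q_y,G_x\rangle(\theta(\tau_1))$$
for small $\tau_1$. Differentiating this in $\tau_1$ at zero gives (12) for $f=k_{xy}$. Hence $\langle\nabla k_{xy},\nabla h\rangle\equiv0$.

We now use the cancellation behind Dupin's theorem on orthogonal families of surfaces. Consider the three numbers
$$\nabla^2m_x(\nabla m_y,\nabla h),\qquad\nabla^2m_y(\nabla m_x,\nabla h),\qquad\nabla^2h(\nabla m_x,\nabla m_y).$$
The first two sum to $\sigma\langle\nabla k_{xy},\nabla h\rangle=0$. Differentiating (13) for $m_x$ along $\nabla m_y$, and for $m_y$ along $\nabla m_x$, shows that the other two pairs also sum to zero. All three numbers therefore vanish. In particular,
$$\nabla^2h(\nabla m_x,\nabla m_y)\equiv0.\tag{14}$$

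**Straightness.** Let $\mathcal U(w)$ and $\mathcal V(w)$ be the spans at $w$ of the mean gradients and the shape gradients, respectively. They are orthogonal by (13). By identifiability and Lemma 1, they are complementary near some point. Their dimensions are lower semicontinuous and sum to $p$, so they are constant near that point.

Choose shape coordinates $h_1,\dots,h_n$ whose gradients form a basis of $\mathcal V$ in a neighbourhood of this point. Their common level sets are submanifolds with tangent spaces $\mathcal U$. A geodesic $\omega$ of such a level set has $\omega''\in\mathcal V$. By (14), it also satisfies
$$\langle\omega'',\nabla h_k\rangle=-\nabla^2h_k(\omega',\omega')=0\qquad(1\le k\le n).$$
Thus the geodesics are straight lines.

It follows that $t\mapsto w+t\nabla m_y(w)$ remains tangent to $\mathcal U$ for small $t$, so every shape coordinate $h$ is constant along it. By analytic continuation, $h(w+t\nabla m_y(w))=h(w)$ for all $w$ and $t$. Differentiating in $w$ gives
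$$\big(I+t\nabla^2m_y(w)\big)\,\nabla h\big(w+t\nabla m_y(w)\big)=\nabla h(w).$$
Lemma 3 yields $\nabla^2m_y\,\nabla h\equiv0$.

By (13) and Lemma 4, every mean gradient is orthogonal to every shape gradient, even at different parameter values. Take $V$ to be the span of all the shape gradients and $U=V^\perp$. Since $\sigma$ is constant, condition (b) holds. ∎
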